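# Agreeing on Everything Without a Common Prior: A Tight Communication Tradeoff for Human-AI Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nayebi's $\langle M,N,\varepsilon,\delta\rangle$-agreement model of alignment, agents with different priors first talk until they have a common prior, and then use it to agree. We ask whether the first step can be avoided. If every objective can be agreed on cheaply, must a common prior be cheap too?

The answer depends on the spread $K$ of the log-likelihood ratios between the priors. If each objective can be agreed on to within $\varepsilon$ using $c$ bits, then for any $\eta\ge3\varepsilon$ the priors can be brought within distance $\eta$ using $O\big(N\eta^{-2}e^{12K\varepsilon/\eta}(c+\log(1/\varepsilon))\big)$ bits. The exponent is optimal up to an absolute constant, and the factor $N$ is also needed. In particular, there are two agents on $D$ states who can agree on any objective, to a fixed accuracy, with $O(1)$ bits, although an approximate common prior costs them $\Omega(\log D)$ bits. At accuracy of order $\eta^2/K$, by contrast, agreement on one explicit objective already yields an approximate common prior.

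| Work | No-CPA | Bits | Sufficiency | Necessity |
|---|:-:|:-:|:-:|:-:|
| Aumann (1976) | × | × | ✓ | × |
| Morris (1994), Samet (1998), Feinberg (2000), Hellman (2013) | ✓ | × | ✓ | ✓ |
| Aaronson (2005) | × | ✓ | ✓ | × |
| Nayebi (2025) | ✓ | ✓ | ✓ | × |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

*Table 1.* **No-CPA**: drops the common prior assumption. **Bits**: bounds communication. **Sufficiency**: derives agreement from a common prior. **Necessity**: derives a common prior from agreement.

## 1 Introduction

One way to test whether an AI system is aligned with a person is to see whether the two can come to agree on the quantities the person cares about. Aaronson (2005) showed that Bayesian agents with a common prior can agree on any bounded quantity after a conversation whose length does not depend on the number of states. A person and a machine, however, have no reason to share a prior.

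Nayebi (2025) drops that assumption. His algorithm has two phases: the agents exchange messages until a common prior exists, and then run a common-prior agreement protocol. The dependence on the number of states in his message bound comes entirely from the first phase. His strongest communication lower bound is likewise stated for protocols that pass through a common prior. This raises the question of whether the cost belongs to agreement or to the two-phase design.

For one objective a common prior can plainly be unnecessary, since the objective may be constant. So we fix the agents' priors and information, and compare the cost of a common prior with the cost of agreeing on their *hardest* objective.

We determine the largest possible gap. For two agents it is $\exp(\Theta(K\varepsilon/\eta))$, up to factors polynomial in $1/\varepsilon$ (Corollary 1). The lower bounds in §4 show that agreement on every objective can be unboundedly cheaper than a common prior. The algorithm in §5 converts arbitrary agreement protocols into a protocol for a common prior, with matching overhead. We discuss the consequences for alignment in §6.

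## 2 Related Work

Table 1 summarizes the closest work. Morris (1994), Samet (1998) and Feinberg (2000) proved converses to Aumann's theorem: a common prior exists exactly when there is no bet from which everyone is commonly known to expect a gain. Hellman (2013) gave a quantitative version, and Pawlowitsch, Schrott and Toneian (2026) quantify agreement under approximate common knowledge. These results do not compare communication costs. Our converse has to handle a different conversation, and hence a different final information structure, for each objective. Collina et al. (2025) replace priors by calibration conditions. Frongillo, Neyman and Waggoner (2023) and Bedaywi et al. (2026) study whether agreement under a shared distribution gives accurate estimates or good decisions.

We borrow several tools. Our minimax step follows the spirit of Samet's separation argument. It is applied to one agent's expectation of another's posterior, an object studied by Kartik, Lee and Suen (2021). Our protocol in §4 is a form of persuasion under heterogeneous priors (Alonso and Câmara 2016). The second-moment arguments follow Aaronson (2005) and Frieze and Kannan (1999), and Lemma 4 is the set-disjointness argument of Bar-Yossef et al. (2004).

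## 3 Agreement and Common-Prior Framework

**Setup.** Fix a state space $S$ of size $D$. Each of $N\ge 2$ agents has a full-support prior $P_i$ and observes a signal $X_i(s)$, its cell in a knowledge partition. Priors and partitions are common knowledge. Agent 1 is the human, and we write $P=P_1$. Put $\rho_i=P/P_i$. The *spread* of the instance is
$$K=\max_i\Big(\max_s\ln\rho_i(s)-\min_s\ln\rho_i(s)\Big).$$
We assume $K>0$, since otherwise all priors coincide.

**Information flow.** A protocol first tosses finitely many public coins, and then the agents broadcast bits. The history determines who speaks. The distribution of the next bit depends only on the history and the speaker's signal. The transcript $T$ contains the public coins and the bits, and the *cost* is the maximum number of bits broadcast. Each prior extends to a joint law of $(s,T)$. For an objective $f:S\to[0,1]$, agent $i$'s final estimate is $E_i=\mathbb E_{P_i}[f\mid X_i,T]$.

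**Agreement criterion.** The agents *$\varepsilon$-agree* on $f$ if $\mathbb E_P|E_i-E_{i'}|\le\varepsilon$ for all $i,i'$. With probabilities taken under $P$, the usual $\langle\varepsilon,\delta\rangle$ criterion implies $(\varepsilon+\delta)$-agreement and follows from $\varepsilon\delta$-agreement. Define
$$\mathrm{Agr}(\varepsilon)=\sup_{f}\ \min\{\text{cost of a protocol that reaches $\varepsilon$-agreement on } f\}.$$

**Common-prior criterion.** For a function $U$ of $(s,T)$, let
$$d_i(U)=\mathbb E_P\,\mathrm{TV}\big(P(s\in\cdot\mid U),\,P_i(s\in\cdot\mid U)\big).$$
Thus $d_i(T)$ is half the expected $L^1$ prior distance left after the conversation. Define $\mathrm{CP}(\eta)$ as the least cost of a protocol with $d_i(T)\le\eta$ for all $i$. Either cost may be infinite.

**Notation.** When one agent $i$ is in view, we write $Q=P_i$, $\rho=\rho_i$, $d=d_i$, and $\rho_U=P(U)/Q(U)=\mathbb E_Q[\rho\mid U]$.

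**Lemma 1 (Likelihood Ratio Lemma).** *For every function $\varphi$,*
$$d(U)=\tfrac12\mathbb E_Q|\rho-\rho_U|\le\mathbb E_Q|\rho-\varphi(U)|.$$
*In particular, $d(U)\le2d(U')$ whenever $U$ determines $U'$.*

*Proof.* We have $d(U)=\frac12\sum_{s,u}|P(s,u)-\rho_uQ(s,u)|$ and $P(s,u)=\rho(s)Q(s,u)$, which gives the equality. By Jensen's inequality, $\mathbb E_Q|\rho_U-\varphi(U)|\le\mathbb E_Q|\rho-\varphi(U)|$, so the triangle inequality gives the bound. For the last claim take $\varphi(U)=\rho_{U'}$. ∎

**Relation to exact common priors.** For two agents, our criterion is essentially no harder to meet than exact consistency of posteriors, the target of Nayebi's first phase. Suppose both final posteriors are always conditionals of one distribution that is positive on the states compatible with $T$. Dividing one posterior by the other gives $\ln\rho=A_T(X_1)+B_T(X_2)$ for some functions $A_T,B_T$.

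Let $\alpha=\eta/2$, and have the agents announce $\lfloor A_T/\alpha\rfloor$ and $\lfloor B_T/\alpha\rfloor$ modulo $\lceil K/\alpha\rceil+3$. This determines the sum of the two integers, and hence a public $\varphi$ with $e^{-\eta}\rho\le\varphi\le\rho$. Lemma 1 then gives $d\le\eta$. So an exact common prior costs at least $\mathrm{CP}(\eta)-O(\log(2+K/\eta))$ bits.

## 4 Lower Bounds

We first show that a common prior can cost far more than the hardest objective.

**Proposition 1 (Two-Agent Separation).** *Let $0<\varepsilon\le\eta\le1/20$, and let $n\ge2$ be even. There is a two-agent instance with $\log D=O(n+\log(1/\varepsilon))$ and $K=O\big((\eta/\varepsilon)\log(n/\varepsilon)\big)$ such that*
$$\mathrm{Agr}(\varepsilon)=O\big(\varepsilon^{-7}\log(1/\varepsilon)\big)\qquad\text{and}\qquad\mathrm{CP}(\eta)>n/256.$$
*The implied constants are absolute. The agreement protocols also reach $\varepsilon$-agreement when the state is drawn from the second agent's prior.*

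For fixed $\varepsilon$ and $\eta$, the gap is $O(1)$ against $\Omega(\log D)$, with a spread of only $O(\log\log D)$. A common prior then costs as much, up to a constant factor, as revealing both signals in full.

The proof is in Appendix A, and the idea is as follows. Alice and Rob hold subsets of $[n]$ with exactly one common element. Their priors differ on which half of $[n]$ contains it, and finding out costs $\Omega(n)$ bits. Alice also holds a *level*, and Rob's prior favors each level overwhelmingly over the one below.

Alice usually reports her estimate honestly. With small probability she sends a *decoy* report that belongs to a lower level. Rob knows this rule, and his prior leads him to attribute such a report to the decoys. We choose the decoys so that his resulting estimate matches Alice's. This fails only at levels where the objective leaves the range it takes on higher levels. Those ranges are nested subintervals of $[0,1]$, so the errors telescope.

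A second gap comes from the number of agents.

**Proposition 2 (Many-Agent Separation).** *For every $N\ge2$ there is an $N$-agent instance with $K=\ln3$ such that $\mathrm{Agr}(\varepsilon)\le18/\varepsilon^2$ for all $\varepsilon>0$, while $\mathrm{CP}(1/20)\ge(N-1)/2$.*

Here each agent's prior is biased in a different direction, and any one objective is sensitive to only a few of the biases. The proof is in Appendix B.

## 5 Convergence to a Common Prior

We now show that the spread and the number of agents account for the whole gap, up to factors polynomial in $1/\varepsilon$.

**Theorem 1.** *For every instance and all $0<3\varepsilon\le\eta\le1$,*
$$\mathrm{CP}(\eta)=O\!\left(\frac{N}{\eta^{2}}\;e^{12K\varepsilon/\eta}\,\Big(\mathrm{Agr}(\varepsilon)+\log\frac1\varepsilon\Big)\right).$$

Assume $c=\mathrm{Agr}(\varepsilon)$ is finite. The protocol is Algorithm 1.

> **Algorithm 1: Common prior from agreement**
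>
> Set $\alpha=\eta/12$, $\Lambda=e^{1+K\varepsilon/\alpha}$ and $R=\lceil\Lambda/\alpha^2\rceil$. For each $i=2,\dots,N$:
>
> 1. Take the protocol $\pi$ given by Lemma 2 for agent $i$.
> 2. Run $\pi$ on the same state $R$ times with independent coins, obtaining $T_1,\dots,T_R$.
> 3. Agent $i$ computes $\bar\rho=\frac1R\sum_r\rho_{U_r}$, where $U_r=(X_i,T_r)$.
> 4. Agent $i$ announces the largest $\varphi\le\bar\rho$ of the form $e^{\alpha\ell}\min_s\rho(s)$, with $\ell$ an integer.

Fix $i$. For a protocol $\pi$, put $U=(X_i,T)$ and define
$$P^\pi(s)=\sum_uP(u)\,Q(s\mid u),\qquad Z=\frac{\rho_U}{\rho(s)}.$$
The distribution $P^\pi$ is the human's forecast of agent $i$'s final posterior. Direct substitution gives
$$\mathbb E_P[Z\mid s]=\frac{P^\pi(s)}{P(s)},\qquad \mathbb E_P[Z\mid U]=1,\qquad \mathbb E_Pf-\mathbb E_{P^\pi}f=\mathbb E_P[E_1-E_i].\tag{1}$$

We first remove the dependence of the protocol on the objective.

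**Lemma 2 (One Protocol for All Objectives).** *Some protocol $\pi$ of cost at most $c$ has $\mathrm{TV}(P,P^\pi)\le\varepsilon$.*

*Proof.* A protocol of cost at most $c$ without public coins is specified by one of finitely many trees with labeled speakers, together with finitely many probabilities. The distribution $P^\pi$ is continuous in these probabilities. Indeed, each summand is at most $P(u)$, which tends to zero with $Q(u)$. So these protocols give a compact set of distributions $P^\pi$. Allowing public coins gives its convex hull $\mathcal C$, which is also compact.

By (1), for each $f\in[0,1]^S$ some $P'\in\mathcal C$ has $\mathbb E_Pf-\mathbb E_{P'}f\le\varepsilon$. This expression is affine in each of $f$ and $P'$. By the minimax theorem, one $P'\in\mathcal C$ works for all $f$, which says that $\mathrm{TV}(P,P')\le\varepsilon$. ∎

Thus $\rho_U$ is a nearly unbiased estimate of $\rho(s)$. It could still be too large by a factor of $e^K$. The next identity controls its tail at the much smaller scale $e^{O(K\varepsilon/\eta)}$.

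**Lemma 3 (Log-Ratio Identity).** *For every protocol $\pi$,*
$$\mathbb E_P[(Z-1)\ln Z]=\mathbb E_P\ln\rho-\mathbb E_{P^\pi}\ln\rho\le K\cdot\mathrm{TV}(P,P^\pi).$$

*Proof.* Write $\ln Z=\ln\rho_U-\ln\rho(s)$. The second identity in (1) gives $\mathbb E_P[(Z-1)\ln\rho_U]=0$. The first gives $\mathbb E_P[Z\ln\rho]=\mathbb E_{P^\pi}\ln\rho$. The inequality holds because $\ln\rho$ takes values in an interval of length $K$. ∎

*Proof of Theorem 1.* The function $(z-1)\ln z$ is nonnegative. For $z>\Lambda$ it is at least $z(\ln z-1)\ge zK\varepsilon/\alpha$. Split $Z=Z'+Z''$, where $Z'=Z\mathbf 1\{Z\le\Lambda\}$. By Lemmas 2 and 3, and since $\mathbb E_PZ=1$,
$$\mathbb E_PZ''\le\alpha,\qquad\mathbb E_P[(Z')^2]\le\Lambda.$$
Given $s$, the $R$ runs are independent and identically distributed. Writing bars for averages over the runs,
$$\begin{aligned}\mathbb E_P|\bar Z-1|&\le\mathbb E_P\big|\mathbb E[Z\mid s]-1\big|+\mathbb E_P\big|\bar Z'-\mathbb E[Z'\mid s]\big|+\mathbb E_P\big|\bar Z''-\mathbb E[Z''\mid s]\big|\\&\le2\varepsilon+\sqrt{\Lambda/R}+2\alpha\;\le\;2\varepsilon+3\alpha.\end{aligned}$$
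Since $\bar\rho=\rho\bar Z$, the left side equals $\mathbb E_Q|\bar\rho-\rho|$. Rounding adds at most $\alpha\,\mathbb E_Q\bar\rho=\alpha$. The full transcript determines $\varphi$, so Lemma 1 gives $d_i\le2\varepsilon+4\alpha\le\eta$.

The total cost is at most $(N-1)\big(Rc+\lceil\log_2(1+K/\alpha)\rceil\big)$. Since $1+K/\alpha\le\varepsilon^{-1}e^{12K\varepsilon/\eta}$, the stated bound follows. ∎

**Corollary 1 (Tight Tradeoff).** *There is an absolute constant $C$ with the following property. Let $0<3\varepsilon\le\eta\le1/20$. Consider the supremum of $\mathrm{CP}(\eta)/(1+\mathrm{Agr}(\varepsilon))$ over two-agent instances with spread at most $K$ and finite $\mathrm{Agr}(\varepsilon)$. If $K\varepsilon/\eta\ge C\ln(1/\varepsilon)$, this supremum is*
$$\exp\big(\Theta(K\varepsilon/\eta)\big).$$
*Otherwise it is at most $\varepsilon^{-O(1)}$.*

*Proof.* The upper bounds follow from Theorem 1. Let $C_0(\eta/\varepsilon)\ln(n/\varepsilon)$ bound the spread in Proposition 1, and take the largest even $n\le\varepsilon e^{K\varepsilon/(C_0\eta)}$. The ratio is then at least $\varepsilon^{O(1)}e^{K\varepsilon/(C_0\eta)}$. For large $C$, the exponential absorbs the polynomial factors. ∎

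### 5.1 A Universal Objective

Theorem 1 assumes that every objective can be agreed on. At a finer accuracy, one objective for each agent is enough, and no repetition is needed.

**Proposition 3 (Universal Objective).** *Let $f_i^\star=(\ln\rho_i-\min_s\ln\rho_i(s))/K$. Suppose a protocol reaches $\varepsilon$-agreement on $f_i^\star$, where $\varepsilon\le\eta^2/(4K)$. Then one further message from agent $i$, of $\lceil\log_2(1+2K/\eta)\rceil$ bits, gives $d_i\le\eta$.*

*Proof.* By (1) and the equality in Lemma 3, $\mathbb E_P[(Z-1)\ln Z]\le K\varepsilon$. We have $(z-1)\ln z\ge2(z-1)^2/(z+1)$ for all $z>0$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E_P|Z-1|\big)^2\le\mathbb E_P\frac{Z+1}{2}\cdot\mathbb E_P\frac{2(Z-1)^2}{Z+1}\le K\varepsilon.$$
Hence $\mathbb E_Q|\rho-\rho_U|\le\eta/2$. Agent $i$ announces $\rho_U$, rounded as in Step 4 with $\alpha=\eta/2$, and Lemma 1 applies. ∎

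### 5.2 Returning to Many Objectives

The reverse reduction is Aaronson's argument combined with Lemma 1.

**Proposition 4 (Sufficiency).** *If $d_i(T)\le\eta$ for all $i$, then $M/\eta^2$ further bits give $5\eta$-agreement on any $M$ objectives on $S$ simultaneously. In particular, $\mathrm{Agr}(5\eta)\le\mathrm{CP}(\eta)+1/\eta^2$.*

*Proof.* For each objective $f$, let $F=\mathbb E_P[f\mid T]$, where $T$ is the current transcript. While some $i$ and $f$ satisfy $\mathbb E_P\big|\mathbb E_P[f\mid X_i,T]-F\big|>\eta/2$, agent $i$ announces the sign $\sigma$ of this difference. The new value $F'$ satisfies $\mathbb E_P|F'-F|\ge\mathbb E_P[\sigma(f-F)]>\eta/2$. So the variance of $F$ rises by more than $\eta^2/4$.

Each of the $M$ variances is nondecreasing and at most $1/4$, so there are at most $M/\eta^2$ steps. At the end, Lemma 1 gives $d_i(X_i,T)\le2\eta$. Therefore $\mathbb E_P|E_i-F|\le5\eta/2$ for every $i$ and $f$. ∎

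## 6 Discussion

**What does agreement certify?** The results have three consequences for agreement-based accounts of alignment.

1. **Fine agreement justifies the two-phase design.** For two agents and $\varepsilon=O(\eta/K)$, Theorem 1 has no exponential overhead. Lower bounds on $\mathrm{CP}(\eta)$ then transfer to all agreement protocols for the hardest objective.

2. **Coarse agreement can hide different beliefs.** In Proposition 1 the agents can cheaply agree on whichever objective is named. Yet when the protocol steers Rob's estimate, he is almost certain that he has received a decoy, although decoys are rarely sent. Both agents are exact Bayesians who know the protocol.

3. **A few objectives can stand in for the rest.** By Propositions 3 and 4, after accurate agreement on $f_2^\star,\dots,f_N^\star$ and one short message from each of these agents, every further objective on the same state space costs $O(1/\eta^2)$ bits.

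**Limitations and future work.**

1. **Joint tightness.** We prove that the factors $N$ and $e^{\Theta(K\varepsilon/\eta)}$ are each necessary. We do not prove that their product is, and we have not optimized the polynomial factors.

2. **Several objectives at once.** The decoys of Proposition 1 are tailored to one objective. How does the exponent change if $M$ objectives must be agreed on in the same conversation?

3. **Bounded agents.** We count only communication. Our protocols use randomness and exact knowledge of the priors, and Lemma 2 gives no efficient construction.

## A Proof of Proposition 1

### A.1 Hard Priors

Set
$$\beta=10\eta\le\tfrac12,\qquad m=\lceil80\eta/\varepsilon\rceil,\qquad\frac1\gamma=\Big\lceil\frac{11(m+1)}{\varepsilon}\Big\rceil,\qquad W=\frac{4(m+1)n}{\gamma^5}.$$
A state is a triple $(k,x,y)$ with a level $k\in\{0,\dots,m\}$ and sets $x,y\subseteq[n]$ that have exactly one common element $j^*$. Alice (agent 1) sees $(k,x)$, and Rob (agent 2) sees $y$. Let $g_j=1$ for $j\le n/2$ and $g_j=-1$ otherwise, and put $g=g_{j^*}$.

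Under Alice's prior $P$, the level $k$ and the element $j^*$ are independent and uniform. Every other element independently lies in $x$ only, in $y$ only, or in neither, with probabilities $\frac14,\frac14,\frac12$. Given $y$, the element $j^*$ is then uniform on $y$ and independent of $k$.

Rob's prior is
$$Q(s)\ \propto\ W^k(1+\beta_kg)\,P(s),\qquad\text{where }\beta_k=\beta\text{ for }k<m\text{ and }\beta_m=0.$$
Thus $D=(m+1)n3^{n-1}$ and $K\le m\ln W+\ln2$, as required.

### A.2 Cost of a Common Prior

**Lemma 4.** *For a protocol of cost $c$ and any fixed level $k$, the bias $b=\mathbb E_P[g\mid k,T]$ satisfies $\mathbb E_P[\,|b|\mid k\,]\le8\sqrt{c/n}$.*

*Proof.* Let $h$ be the Hellinger metric, given by $h^2(L,L')=1-\sum_\tau\sqrt{L(\tau)L'(\tau)}$. We use two standard facts (see Bar-Yossef et al. 2004). First, $\mathrm{TV}\le\sqrt2\,h$. Second, if a uniform bit selects between laws $L$ and $L'$, its mutual information with the sample is at least $h^2(L,L')$ bits.

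Fix $k$ and the public coins, identify sets with bit vectors, and extend the protocol arbitrarily to empty sets. Define a distribution $\mu$ on disjoint pairs as follows. Independently for each $j$, a fair coin $C_j$ selects one of $x_j,y_j$ to be a uniform bit, and the other is $0$. Overwriting coordinate $j$ by $(1,1)$ gives $P(\cdot\mid j^*=j)$.

Under $\mu$, put $\iota_j=I(x_j,y_j;T\mid C)$. The coordinates are independent given $C$, so $\sum_j\iota_j\le I(x,y;T\mid C)\le c$.

Condition on $C_{-j}$, and let $L_{uv}$ be the law of $T$ when $(x_j,y_j)=(u,v)$. The two agents' remaining inputs are independent, so $L_{uv}(\tau)$ has the product form $A_u(\tau)B_v(\tau)$. Hence
$$h(L_{00},L_{11})=h(L_{10},L_{01})\le h(L_{00},L_{10})+h(L_{00},L_{01})=:\kappa_j.$$
The second fact gives $\iota_j\ge\frac12\mathbb E[h^2(L_{00},L_{10})+h^2(L_{00},L_{01})]\ge\frac14\mathbb E\kappa_j^2$.

The conditional law of $T$ under $\mu$ is $\frac12L_{00}+\frac14L_{10}+\frac14L_{01}$, which is within total variation $\frac54\sqrt2\,\kappa_j$ of $L_{11}$. Let $L^0$ be the law of $T$ under $\mu$, and $L^j$ its law given $j^*=j$. Averaging over $C_{-j}$ gives $\mathrm{TV}(L^j,L^0)\le4\sqrt{\iota_j}$. Since $\sum_jg_j=0$,
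$$\mathbb E|b|=\Big\|\frac1n\sum_jg_j(L^j-L^0)\Big\|_1\le\frac8n\sum_j\sqrt{\iota_j}\le8\sqrt{c/n}.\qquad∎$$

Given $T$ and a level $k<m$, the conditional law under $Q$ has density $(1+\beta g)/(1+\beta b)$ with respect to the conditional law under $P$. Their total variation distance is
$$\frac{\beta(1-b^2)}{2(1+\beta b)}\ \ge\ \frac\beta2(1-|b|).\tag{2}$$
If $c\le n/256$, then Lemmas 1 and 4 give
$$d(T)\ge\tfrac12d(k,T)\ge\frac m{m+1}\cdot\frac\beta8>\eta.$$
Hence $\mathrm{CP}(\eta)>n/256$.

### A.3 Agreement Protocol

Fix any objective $f$. Rob will send a sequence of tables, and Alice will reply with one label.

Let $J_1,J_2,\dots$ be independent public lists, each consisting of $1/\gamma$ independent uniform elements of $[n]$. Let $B_t$ consist of the first $t$ lists and the first $t$ tables, with $B_0$ empty. Put $u_t=\mathbb E_P[f\mid k,x,B_t]$. We define table $t+1$ from $B_t$ as follows.

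**Labels.** Let $v$ be $u_t$ rounded up to the grid $\{\gamma,2\gamma,\dots,1\}$. Alice's *honest label* is $(k,v)$, so there are $(m+1)/\gamma$ possible labels. Write $Y=(y,J_1,\dots,J_{t+1})$. Given $Y$, the honest label is a function of $(k,x)$ that Rob knows. For each label $a=(k_a,v_a)$ of positive probability given $Y$, put
$$p_a=\mathbb E_P[f\mid Y,(k,v)=a],\qquad q_a=\mathbb E_Q[f\mid Y,(k,v)=a].$$

**Pieces.** A *piece* is an event $e=\{k=k',\,v=v',\,j^*=j\}$ of positive probability given $Y$. Its *share* and *value* are
$$w(e)=P(v=v'\mid Y,k=k',j^*=j),\qquad z(e)=\mathbb E_P[f\mid Y,e].$$
The ratio $Q/P$ is constant on a piece, so $z(e)$ is also the conditional mean under $Q$.

A piece is *heavy* if $w(e)\ge\gamma^2$. It is *usable* if it is heavy and its element $j$ occurs in $J_{t+1}$. Let $H_k$ be the convex hull of the values of usable pieces of level at least $k$. Then $H_0\supseteq\dots\supseteq H_m$ are subintervals of $[0,1]$. They are all nonempty if $J_{t+1}$ meets $y$, and all empty otherwise.

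**The table.** For each label $a$ of positive probability, the table records the sign $\sigma_a$ of $p_a-v_a$. Such a label is *steered* if $k_a<m$ and $p_a\in H_{k_a+1}$.

For a steered label, choose usable pieces $e_r=\{k=k_r,v=v_r,j^*=j_r\}$ for $r=1,2$, with $k_r>k_a$, and weights $\theta_r\ge0$ such that
$$\theta_1+\theta_2=1,\qquad\theta_1z(e_1)+\theta_2z(e_2)=p_a.$$
The table names these pieces, giving $j_r$ by its position in $J_{t+1}$. It also records
$$\omega_r=\frac{\theta_r}{(1+\beta_{k_r}g_{j_r})\,w(e_r)},\quad\text{rounded up to a multiple of }\gamma.$$
Since $\omega_r\le2/\gamma^2$, a table takes $O((m/\gamma)\log(m/\gamma))$ bits.

**Rob's message.** The sequence $u_t$ is a $[0,1]$-valued martingale under $P$, so $\sum_t\mathbb E_P(u_{t+1}-u_t)^2\le1$. Fix a deterministic $t<1/\gamma^2$ with
$$\mathbb E_P|u_{t+1}-u_t|\le\gamma.\tag{3}$$
Rob sends the first $t+1$ tables. From now on, labels and pieces refer to table $t+1$.

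**Alice's message.** Alice can tell whether the state lies in a named piece $e_r$. She knows $k$ and $v$, and because $j_r\in y$, she has $j_r\in x$ exactly when $j^*=j_r$. For each steered label $a$ and each $r$ such that the state lies in $e_r$, she sends $a$ as a *decoy* with probability
$$\omega_r\,\frac n\gamma\,W^{k_a-k_r}.$$
These choices are mutually exclusive. Their total probability is at most
$$\frac{2(m+1)}\gamma\cdot\frac2{\gamma^2}\cdot\frac n{\gamma W}=\gamma.$$
With the remaining probability she sends her honest label.

The total cost is $O(m\gamma^{-3}\log(m/\gamma))=O(\varepsilon^{-7}\log(1/\varepsilon))$, which does not depend on $n$.

### A.4 Error Analysis

**Alice's estimate.** Her own message tells her nothing about the state, so $E_1=u_{t+1}$. By (3), $\mathbb E_P|E_1-v|\le2\gamma$. Let $a$ be the honest label. Both $\sigma_a$ and $v$ are functions of $(Y,a)$, and also of $(k,x,B_{t+1})$. Conditioning on each in turn,
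$$\mathbb E_P|p_a-v|=\mathbb E_P[\sigma_a(f-v)]=\mathbb E_P[\sigma_a(E_1-v)]\le2\gamma.$$
Therefore
$$\mathbb E_P|E_1-p_a|\le4\gamma.\tag{4}$$

**Rob's estimate.** On receiving a label $a$, Rob weights each state by $W^k(1+\beta_kg)P(s\mid y)$ times the probability that Alice sends $a$ in that state.

Suppose $a$ is steered, and measure weight in units of $W^{k_a}n/(\gamma(m+1)|y|)$. We have $P(e_r\mid Y)=w(e_r)/((m+1)|y|)$. So the decoys from $e_r$ have total weight
$$\omega_r(1+\beta_{k_r}g_{j_r})\,w(e_r)\in[\theta_r,\ \theta_r+\tfrac32\gamma],$$
and their mean of $f$ is $z(e_r)$. The honest senders have total weight at most $\frac32\gamma|y|/n\le\frac32\gamma$. Rob's weights thus consist of a measure of mass $1$ with mean $p_a$, plus further mass at most $\frac92\gamma$. Hence $|E_2-p_a|\le5\gamma$.

Suppose $a$ is not steered. Then it is sent only honestly, with probability at least $1-\gamma$ in every state whose honest label is $a$. Hence $|E_2-q_a|\le\gamma$.

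With $a$ again denoting the honest label, we obtain $|E_1-E_2|\le\xi+\Delta$, where
$$\xi=\mathbf 1\{\text{a decoy is sent}\}+|E_1-p_a|+5\gamma,\qquad\Delta=\mathbf 1\{a\text{ is not steered}\}\,|p_a-q_a|.$$
By (4), $\mathbb E_P\xi\le10\gamma$. Also $\Delta=0$ on level $m$, where $Q$ is proportional to $P$.

**Labels that are not steered.** Let $z$ be the value of the piece containing the true state. Since $g$ is constant on pieces, for $k<m$ we have
$$|q_a-p_a|=\frac{\beta\,\big|\mathbb E_P[g(z-p_a)\mid Y,a]\big|}{1+\beta\,\mathbb E_P[g\mid Y,a]}\le2\beta\,\mathbb E_P\big[\,|z-p_a|\bigm|Y,a\big].$$
The conditional mean of $z$ is $p_a$, so the positive and negative parts of $z-p_a$ contribute equally. If $p_a\notin H_{k+1}$, the part pointing away from $H_{k+1}$ is at most $\operatorname{dist}(z,H_{k+1})$. Here the distance to the empty set is taken to be $1$. Thus
$$\mathbb E_P\Delta\le4\beta\,\mathbb E_P\big[\mathbf 1\{k<m\}\operatorname{dist}(z,H_{k+1})\big].\tag{5}$$

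We claim that $P(z\notin H_k)\le9\gamma$. There are $1/\gamma$ values of $v$, so the true piece fails to be heavy with probability at most $\gamma$.

Now condition on $y,k,J_1,\dots,J_t$. This fixes all pieces, shares and values, none of which depends on $J_{t+1}$. For $j\in y$, let $z^+(j)$ and $z^-(j)$ be the largest and smallest values of heavy pieces with level $k$ and element $j$. Suppose $\ell$ entries of $J_{t+1}$ fall in $y$. These entries and $j^*$ are independent and uniform on $y$. So $z^+(j^*)$ strictly exceeds $z^+$ at all $\ell$ entries with probability at most $1/(\ell+1)$.

We have $\ell\sim\mathrm{Bin}(1/\gamma,|y|/n)$ and $|y|\sim1+\mathrm{Bin}(n-1,\frac14)$. Applying the bound $\mathbb E\frac1{1+\mathrm{Bin}(r,p)}\le\frac1{(r+1)p}$ twice gives
$$\mathbb E\frac1{\ell+1}\le\gamma\,\mathbb E\frac n{|y|}\le4\gamma.$$
The same bound applies to the event that $z^-(j^*)$ is strictly smallest. Outside these three events, $z$ lies between the values of two usable pieces of level $k$. This proves the claim.

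If $z\in H_k$ and $k<m$, then $\operatorname{dist}(z,H_{k+1})\le|H_k|-|H_{k+1}|$, where $|\cdot|$ denotes length. These differences are nonnegative and sum to at most $1$. The intervals are determined by $Y$, and $k$ is uniform and independent of $Y$. So (5) gives
$$\mathbb E_P\Delta\le4\beta\Big(\frac1{m+1}+9\gamma\Big)\le\frac\varepsilon2+18\gamma.$$

**Conclusion.** Under Alice's prior, $\mathbb E_P|E_1-E_2|\le\varepsilon/2+28\gamma\le\varepsilon$.

Under Rob's prior, $Q(k<m)\le2/W\le\gamma$. Given $k=m$, the state and transcript have the same law under both priors, and $\Delta=0$. Therefore
$$\mathbb E_Q|E_1-E_2|\le\gamma+(m+1)\,\mathbb E_P\xi\le11(m+1)\gamma\le\varepsilon.\qquad∎$$

## B Proof of Proposition 2

**Hard priors.** Agent 1 sees $x_2,\dots,x_N\in\{\pm1\}$, and agent $i\ge2$ sees $y_i\in\{\pm1\}$. Let $P$ be uniform, $g_i=x_iy_i$, and $P_i=(1+g_i/2)P$. Then $K=\ln3$.

**Cost of a common prior.** Put $b_i=\mathbb E_P[g_i\mid T]$. By (2) with $\beta=\frac12$, the condition $d_i(T)\le1/20$ forces $\mathbb E_P|b_i|\ge4/5$. So $T$ predicts $g_i$ with error at most $1/10$, and Fano's inequality gives $I(g_i;T)\ge1/2$. The $g_i$ are independent of each other and of the public coins. The cost is therefore at least $\sum_{i\ge2}I(g_i;T)\ge(N-1)/2$.

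**Cost of agreement.** Fix $f$, let $\gamma=\varepsilon/6$, and write $F=\mathbb E_P[f\mid T]$ and $F_i=\mathbb E_P[f\mid x_i,y_i,T]$. Apply the following rules while either is available:

1. If $\mathbb E_P|E_1-F|>\gamma$, agent 1 announces the sign of $E_1-F$.
2. If $\mathbb E_P|F_i-F|>\gamma$ for some $i\ge2$, the bits $x_i$ and $y_i$ are announced.

As in Proposition 4, each step raises the variance of $F$ by more than $\gamma^2$. So at most $2/(4\gamma^2)=18/\varepsilon^2$ bits are sent.

The ratio $P_i/P$ depends only on $(x_i,y_i)$, so $E_i=\mathbb E_{P_i}[F_i\mid y_i,T]$ for $i\ge2$. Moreover, $P_i(\cdot\mid y_i,T)\le3P(\cdot\mid y_i,T)$. At termination, $\mathbb E_P|E_i-F|\le3\gamma$ for every agent, and the triangle inequality gives $\varepsilon$-agreement. ∎
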